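# A Sharp Threshold between Reconstruction and Scaling for Multidimensional Matrices with Marginals of Growing Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y$ be a nonnegative $q\times\cdots\times q$ matrix of dimension $d$ whose positive entries occupy $N$ independent, uniformly chosen cells. Let $m$ be the number of linearly independent sums among its $r$-dimensional marginals. Suppose that $q\ge2$ is fixed, $d\to\infty$, $r/\log d\to\infty$ and $r/d\to0$. It is shown that there is a sharp threshold at $N=m/(2d\log q)$. Below it, with probability tending to one, $Y$ is the only nonnegative matrix with its marginals. Above it, with probability tending to one, every positive matrix can be scaled to those marginals. In this range of $r$, the result determines the uniform sample size at which the maximum likelihood estimate of the loglinear model of order $r$ begins to exist. It also shows that an explicit zero-one matrix has, to first order, the threshold found by Donoho and Tanner for Gaussian matrices. The proof uses a truncated second moment on one side and a martingale construction of a supporting hyperplane on the other.

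## INTRODUCTION

By a $d$-dimensional matrix we mean a real function $Y$ on the set $\Omega=\mathbb Z_q^d$ of $n=q^d$ cells. Summing $Y$ over the coordinates outside a set $I$ of size $r$ gives an $r$-dimensional marginal. The list of all these sums is $CY$, where $C$ is a $(0,1)$ matrix with $n$ columns and rank

$$m=\sum_{j=0}^r\binom dj(q-1)^j .$$

A scaling of a matrix $X$ is a matrix of the form $X(x)\prod_{|I|=r}z_I(x_I)$, where the functions $z_I$ are positive.

Bapat and Raghavan [2], extending Darroch and Ratcliff [7], proved that a nonnegative $X$ can be scaled to the marginals of a nonnegative $Y$ whenever the two have the same zero pattern. In applications the patterns often differ. In a contingency table, $X$ is positive while the table $Y$ of counts is mostly zero, and a scaling exists exactly when the maximum likelihood estimate does [13, 11, 12]. In tomography, $Y$ is a sparse image. As noted in [2], its marginals may determine it outright, and only when they do not is a criterion such as entropy needed. One would like to know how many positive entries it takes to pass from one situation to the other.

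For the worst pattern, Kahle [14] showed that a nonnegative matrix with fewer than $2^r$ positive entries is determined by its marginals. Skalski and Stroiński [19] studied the smallest binary patterns for which the estimate exists. For random patterns, Bogdan, Bosy and Skalski [4] obtained the sharp thresholds $\log_2 d$ when $q=2$, $r=1$, and $n\log n$ when $r=d$. In the theory of associative memories, Newman [17] showed that for fixed $r$ a polynomial of degree $r$ can have local extrema near each of a number of random binary points of order $d^{r-1}$. Our problem asks for global extrema of equal height, exactly at the given points.

The corresponding question for a Gaussian $m\times n$ matrix was answered by Donoho and Tanner [9]. When $m/n\to0$ and $n$ is subexponential in $m$, the threshold is asymptotic to $m/(2\log(n/m))$. Bayati, Lelarge and Montanari [3] proved universality of such thresholds for a class of matrices with independent entries, when $m$ is proportional to $n$. The experiments of Monajemi et al. [16] suggest that some deterministic matrices behave in the same way. The results for fixed matrices in [21, 5] assume incoherent columns and random signs, and the universality theorem of [10] concerns regularized regression with random signs. Here there are no signs, and neighboring columns of $C$ are almost parallel. We know of no earlier explicit family for which both sides of the threshold for nonnegative vectors have been proved.

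Let $s_1,\dots,s_N$ be independent uniform cells, and let $S$ be the set of these cells. Put

$$N^*=\frac{m}{2d\log q}=\frac{m}{2\log n}.$$

Our main result is

**THEOREM 1.** *Fix $q\ge2$ and $0<\varepsilon<1$. Let $d\to\infty$, $r\to\infty$ and $r/d\to0$.*

(a) *Suppose also that $r/\log d\to\infty$. If $N\le(1-\varepsilon)N^*$, then with probability tending to one every nonnegative $Y$ vanishing outside $S$ is the only nonnegative matrix with its $r$-dimensional marginals.*

(b) *If $N\ge(1+\varepsilon)N^*$, then with probability tending to one every positive $X$ can be scaled to the $r$-dimensional marginals of every nonnegative $Y$ that is positive on $S$.*

We first record two consequences. In both, $q$ and $\varepsilon$ are fixed, $r/\log d\to\infty$ and $r/d\to0$.

**THEOREM 2.** *Consider the loglinear model containing all interactions of at most $r$ factors. The probability that its maximum likelihood estimate exists for $N$ uniform observations tends to $0$ if $1\le N\le(1-\varepsilon)N^*$, and to $1$ if $N\ge(1+\varepsilon)N^*$.*

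Indeed, by Haberman's criterion [13] the estimate exists if and only if some positive matrix has the marginals of the table of counts.

**THEOREM 3.** *Let $\mathcal P$ be the convex hull of the columns of $C$. With probability tending to one, $N$ independent uniform vertices of $\mathcal P$ form the vertex set of a simplicial face if $N\le(1-\varepsilon)N^*$, and lie on no common proper face if $N\ge(1+\varepsilon)N^*$.*

To see this, consider the centroid of the chosen vertices. In case (a) it has only one representation as a convex combination of columns. In case (b) it has a representation with all weights positive.

REMARK 1. In our range $\log m=o(\log n)$, so $N^*\sim m/(2\log(n/m))$. This is the Gaussian threshold of [9].

We now fix notation for the lemmas. Throughout, $r\to\infty$, $r/d\to0$ and $d$ is large. Constants may depend on $q$ and $\varepsilon$. Norms $\|\cdot\|_p$ and averages over cells refer to the uniform distribution on $\Omega$.

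For $\alpha\in\mathbb Z_q^d$ let $\chi_\alpha$ be the corresponding character. Let $H_j$ be the space of real functions in the span of the $\chi_\alpha$ with $|\operatorname{supp}\alpha|=j$. The row space of $C$ is $U=H_0+\cdots+H_r$. Thus two matrices have the same marginals exactly when their difference is orthogonal to $U$. We have

$$(d/r)^r\le\dim H_r=(1-o(1))m,\qquad m\le(eqd/r)^r .$$

It follows that $d=m^{o(1)}$, that $K^r=m^{o(1)}$ for every constant $K>0$, and that $\log m=o(\sqrt{rd})$. Call a quantity *negligible* if it is $O(m^{-K})$ for every $K$. For example, $e^{-c\sqrt{rd}}$ is negligible. Put $\tau=(r/d)^{r/4}$, which is smaller than every fixed power of $1/d$.

We use the hypercontractive inequality [18, Theorem 10.21] in the form

$$\|f\|_p\le(qp)^{j/2}\|f\|_2\qquad(f\in H_0+\cdots+H_j,\ p\ge2).\tag{1}$$

Together with $\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$, it gives

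$$\|f\|_2\le(4q)^r\|f\|_1\qquad(f\in U).\tag{2}$$

Let $H$ be either $H_r$ or $H_1+\cdots+H_r$, and let $h=\dim H$. For a real orthonormal basis $e_1,\dots,e_h$ of $H$, put

$$\Phi(x)=h^{-1/2}(e_1(x),\dots,e_h(x)),\qquad k(x,x')=\langle\Phi(x),\Phi(x')\rangle .$$

Then $|\Phi(x)|=1$. For a uniform cell $s$ we have $\mathbb E\Phi(s)=0$ and $\mathbb E\Phi(s)\Phi(s)^T=h^{-1}\mathrm{Id}$. For $F\in\mathbb R^h$ we write $F(x)=\langle F,\Phi(x)\rangle$, which is a function in $H$.

**LEMMA 1.** *Let $c_0=1/(2eq)$ and $u_0=(c_0/(20\log q))^2$.*

(i) *If $|v|\le1$, $u\ge\tau$ and $s$ is uniform, then $\mathbb P(|v(s)|\ge u)\le\exp(-c_0du^{2/r})$. In particular this probability is negligible.*

(ii) *Let $u_*\ge\tau$. Suppose that $\mathbb P(|\xi|\ge u)\le qd\exp(-\frac12c_0du^{2/r})$ for all $u\ge u_*$. Then $\mathbb E[q^{5d|\xi|};\ u_*<|\xi|\le u_0]$ is negligible.*

*Proof.* By (1), the function $v(\cdot)$ has $L^p$ norm at most $(qpr/d)^{r/2}$. Apply Markov's inequality with $p=du^{2/r}/(eqr)$, which is at least $\sqrt{d/r}/(eq)\ge2$. This gives (i).

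For (ii), put $Z=\frac14c_0d|\xi|^{2/r}$ and $z_*=\frac14c_0du_*^{2/r}\ge\frac14c_0\sqrt{rd}$. If $|\xi|\le u_0$, then $|\xi|\le\sqrt{u_0}\,|\xi|^{2/r}$, so $q^{5d|\xi|}\le e^Z$. Since $\mathbb P(Z\ge z)\le qde^{-2z}$ for $z\ge z_*$, we get $\mathbb E[e^Z;Z>z_*]\le2qde^{-z_*}$. ∎

For $q\ge3$ let $\delta(x,x')$ be the Hamming distance. For $q=2$ let $\bar x$ be the cell differing from $x$ in every coordinate, and let $\delta(x,x')$ be the smaller of the Hamming distances from $x'$ to $x$ and to $\bar x$. Put $R=d/\sqrt r$. The number of cells with $\delta(x,\cdot)\le R$ is $e^{o(d)}$.

**LEMMA 2.** *Let $H=H_r$ and $j=\delta(x,x')$. Then*

$$|k(x,x')|=O\bigl(\sqrt r\,e^{-jr/(2d)}\bigr).$$

*If $j\ge d/(12r)$, then $|k(x,x')|\le35/36$. For either choice of $H$, we have $|k(x,x')|=o(1)$ uniformly for $j>R$.*

*Proof.* Let $D$ be the set of coordinates at which the two cells differ, and let $I$ be a uniform $r$-subset of the coordinates. Summing characters gives

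$$k(x,x')=\mathbb E\Bigl(-\frac1{q-1}\Bigr)^{|I\cap D|}.\tag{3}$$

For $q\ge3$ this yields $|k|\le b_j$, where $b_j=\mathbb E2^{-|I\cap D|}$.

For $q=2$ we have $\Phi(\bar x)=(-1)^r\Phi(x)$, so we may assume $|D|=j\le d/2$. Pair the elements of $D$ with distinct elements outside $D$. Call a pair split if $I$ contains exactly one of its members. Exchanging the members of the first split pair reverses the sign in (3). Hence $|k|\le b_j$, where now $b_j$ is the probability that none of $j$ given pairs is split. In both cases $b_j$ is nonincreasing in $j$.

If the coordinates are placed in $I$ independently with probability $r/d$, the corresponding quantities are at most $(1-r/(2d))^j$. The event $|I|=r$ then has probability at least $c/\sqrt r$. Conditioning on it proves the first bound.

Next take $j=\lceil d/(12r)\rceil$. For $q\ge3$ we have $1-b_j\ge\frac12(1-e^{-1/12})>1/36$. For $q=2$, let $\nu$ be the number of elements of $I$ in the $j$ pairs. Then

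$$1-b_j\ge\mathbb P(\nu=1)\ge\mathbb E\nu-\mathbb E\nu(\nu-1)\ge\tfrac16-\tfrac1{36}-o(1).$$

This proves the second bound. The last assertion follows from the first, because the two kernels differ uniformly by $o(1)$. ∎

Let $H=H_r$. If $s'$ differs from $s$ in one coordinate, call $\psi=\Phi(s)-\Phi(s')$ an *edge* at $s$, and call that coordinate its *direction*. There are $(q-1)d$ edges at $s$. Put $\kappa=qr/((q-1)d)$.

**LEMMA 3.** *Let $H=H_r$.*

(i) *Every edge at $s$ satisfies $\langle\Phi(s),\psi\rangle=\kappa$ and $|\psi|^2=2\kappa$. Edges at $s$ with different directions have inner product in $[0,\kappa^2]$. All eigenvalues of the Gram matrix of the edges at $s$ are at least $\kappa$.*

(ii) *Let $x$ differ from $s$ in $j\ge1$ coordinates. Let $\psi_1,\dots,\psi_j$ be the edges obtained by making just one of these changes, and put*

$$\rho_{s,x}=\psi_1+\cdots+\psi_j-(\Phi(s)-\Phi(x)).$$

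*Then $|\rho_{s,x}|\le5jr/d$, $\ |\langle\Phi(s),\rho_{s,x}\rangle|\le3(jr/d)^2$ and $k(s,x)\ge1-2jr/d$.*

*Proof.* By (3), the kernel equals $1-\kappa$ at Hamming distance one. At distance two it equals $1-2\kappa+\kappa'$, where

$$\kappa'=\Bigl(\frac q{q-1}\Bigr)^2\frac{r(r-1)}{d(d-1)}\le\kappa^2 .$$

Thus distinct edges have inner product $\kappa$ if their directions agree, and $\kappa'$ otherwise. The Gram matrix is $\kappa\,\mathrm{Id}+(\kappa-\kappa')J_0+\kappa'J$. Here $J$ is a matrix of ones and $J_0$ is block diagonal with blocks of ones. This proves (i).

For (ii) we may compute inner products with $h^{-1/2}(\chi_\alpha(x))_\alpha$ in place of $\Phi(x)$. Let $\nu$ be the number of the $j$ coordinates that lie in $\operatorname{supp}\alpha$. The $\alpha$-coordinate of $h^{1/2}\rho_{s,x}$ is zero if $\nu\le1$, and otherwise has modulus at most $2\nu+2\le3\nu$. For uniform $\alpha$ we have $\mathbb E\nu(\nu-1)\le(jr/d)^2$. Since $9\nu^2\le18\nu(\nu-1)$ and $3\nu\le3\nu(\nu-1)$ for $\nu\ge2$, the first two bounds follow. Finally $k(s,x)\ge1-2\mathbb P(\nu\ge1)\ge1-2jr/d$. ∎

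The next lemma says that a random cell is almost orthogonal to a subspace of small dimension, with a probability strong enough to cover all $N$ cells. No structure is required of the subspace.

**LEMMA 4.** *Let $H=H_r$ and $r/\log d\to\infty$. Let $P$ be an orthogonal projection in $\mathbb R^h$ of rank at most $2^{-r/256}h$. For uniform $s$, the probability that $|P\Phi(s)|>d^{-2}$ is negligible, uniformly in $P$.*

*Proof.* In the basis of characters,

$$g(s)=|P\Phi(s)|^2=h^{-1}\sum_{\alpha,\beta}T_{\alpha\beta}\chi_{\alpha-\beta}(s),\qquad\sum|T_{\alpha\beta}|^2=\operatorname{rank}P .$$

Fix $\gamma$ with a support of size $j$, and suppose $\alpha-\beta=\gamma$. Then $\alpha$ and $\beta$ agree outside $\operatorname{supp}\gamma$. Their supports have equal size and together cover $\operatorname{supp}\gamma$. So $\operatorname{supp}\alpha$ contains at least half of $\operatorname{supp}\gamma$. The number of such pairs is therefore at most $h\,2^j(r/d)^{j/2}$.

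By the Cauchy–Schwarz inequality, the component $g_j$ of $g$ in $H_j$ satisfies

$$\|g_j\|_2^2\le2^{-r/256}\bigl(2\sqrt{r/d}\bigr)^j .$$

Take $p=\sqrt{d/r}/(8q)$. By (1),

$$\|g\|_p\le2^{-r/512}\sum_{j\ge0}\bigl(2qp\sqrt{r/d}\bigr)^{j/2}=2\cdot2^{-r/512}.$$

Hence $\mathbb P(g>d^{-4})\le(2d^42^{-r/512})^p\le e^{-c\sqrt{rd}}$. ∎

**LEMMA 5.** *Let $H=H_r$ and $N\le h/10$. Let $P_t$ be the orthogonal projection onto the span of $\Phi(s_1),\dots,\Phi(s_t)$. Except with negligible probability, the vectors $\Phi(s_t)$ are linearly independent and*

$$|P_{t-1}v|^2\le(4N/h+2d\tau^2)\,|v|^2$$

*for all $t\le N$, where $v$ is $\Phi(s_t)$ or any edge at $s_t$.*

*Proof.* Fix a unit vector $v$, and put $\xi_u=\langle v-P_{u-1}v,\Phi(s_u)\rangle$. Given the earlier cells, $\xi_u^2$ has mean at most $1/h$. By Lemma 1, $|\xi_u|\le\tau$ except with negligible probability.

The variable $Z_u=\min(\xi_u^2/\tau^2,1)$ satisfies $e^{Z_u}\le1+2Z_u$. Therefore $\sum_{u\le N}Z_u\le2N/(h\tau^2)+d$ except with probability $e^{-d}$. So, except with negligible probability,

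$$\sum_{u<t}\xi_u^2\le b:=2N/h+d\tau^2 .$$

Since $s_t$ is independent of its predecessors, a union bound gives this inequality simultaneously for all the vectors in the statement, after normalization.

Now $2b\le1/2$, and

$$|P_uv|^2-|P_{u-1}v|^2=\frac{\xi_u^2}{1-|P_{u-1}\Phi(s_u)|^2}.$$

By induction on $t$, all the denominators are at least $1/2$, and $|P_{t-1}v|^2\le2b$. ∎

We turn to Theorem 1 and begin with the shorter half. The truncation used here is of the kind familiar from the random energy and $p$-spin models [8, 20].

*Proof of Theorem 1(b).* It is enough to show that, with probability tending to one,

$$\text{no nonzero nonnegative }f\in U\text{ vanishes on }S.\tag{4}$$

Indeed, Stiemke's theorem of the alternative then gives a matrix $w\perp U$ that is positive outside $S$. For small $t>0$ the matrix $Y+tw$ is positive and has the marginals of $Y$. It has the same zero pattern as $X$, so [2, Theorem 1] supplies the scaling. Property (4) persists when cells are added, so we take $N=\lceil(1+\varepsilon)N^*\rceil$.

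Let $H=H_1+\cdots+H_r$. Fix $\beta>1$ with $\beta^2<1+\varepsilon$. Put $\lambda=\beta h/N$ and $\Lambda=\beta^2h/N$, both of order $d$. There are constants $\vartheta,\eta\in(0,1)$ such that

$$(1+\vartheta)\Lambda/2\le(1-2\eta)\,d\log q .\tag{5}$$

Define

$$z_t(x)=\lambda k(x,s_t),\qquad W(x)=\prod_{t\le N}(1+z_t(x)),\qquad W_1(x)=1+\sum_{t\le N}z_t(x).$$

Let $G_x$ be the event that $\max_t|z_t(x)|\le1$ and $|W(x)|\le B:=q^{(1-\eta)d}$. Put $\widetilde W(x)=W(x)1_{G_x}$, so that $0\le\widetilde W\le B$. Let $D=\widetilde W-W_1$, and let $\Pi$ be the orthogonal projection onto $U$. We shall prove that

$$\mathbb E\|\Pi D\|_2^2\le m^{-1/2+o(1)}.\tag{6}$$

Suppose (6) is known. Then $\|\Pi D\|_2\le m^{-1/5}$ with probability tending to one. Let $f\in U$ be nonnegative, have mean $1$, and vanish on $S$. The average of $f(x)k(x,s)$ over $x$ is $(f(s)-1)/h$, so the average of $fW_1$ is $1-\beta$. By (2),

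$$0\le\operatorname{avg}(f\widetilde W)\le1-\beta+(4q)^rm^{-1/5}<0 .$$

This contradiction proves (4).

To prove (6), fix cells $x,x'$. Write $k=k(x,x')$, and use primes for quantities evaluated at $x'$. We have $\mathbb Ez_t=0$ and $\mathbb Ez_tz_t'=\Lambda k/N$.

For $1\le a\le2$ and all real $z$,

$$|1+z|^a=1+az+\tfrac12a(a-1)z^2+O(|z|^3).$$

Also $|z_t|\le\lambda$, and (1) gives $\mathbb E|z_t|^3\le m^{-3/2+o(1)}$. Consequently, for $b\in\{0,1\}$,

$$\mathbb E\,|1+z_t|^a|1+z_t'|^b\le\exp\Bigl\{\tfrac1N\bigl(\tfrac12a(a-1)\Lambda+ab\Lambda|k|+1\bigr)\Bigr\}.\tag{7}$$

In particular $\mathbb E|W|\le e$. We also have $|W_1|\le1+\beta h$.

The kernel of $\Pi$ is $1+hk$. Thus the left side of (6) is the average over $x,x'$ of $(1+hk)\,\mathbb E[DD']$. We divide the pairs into three classes.

First let $|k|\le\tau$, so that $\Lambda|k|=o(1)$. We claim that $\mathbb E[|W||W'|^b;G_x^c]$ is negligible for $b=0,1$. By (7) with $a=1+\vartheta$ and by (5), the event $|W|>B$ contributes

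$$O\bigl(B^{-\vartheta}e^{\vartheta(1+\vartheta)\Lambda/2}\bigr)=O(q^{-\vartheta\eta d}).$$

By (7) with $a=1$, the event $|z_t|>1$ contributes $O(\lambda^2)\,\mathbb P(|z_t|>1)$. This is negligible by Lemma 1, and remains so after summation over $t$. The claim follows.

We may therefore replace $D$ and $D'$ by $W-W_1$ and $W'-W_1'$, with negligible error. By independence,

$$\mathbb E(W-W_1)(W'-W_1')=(1+\Lambda k/N)^N-1-\Lambda k ,$$

which has modulus at most $\Lambda^2k^2$. By (1), the average of $(1+h|k|)\Lambda^2k^2$ over all pairs is at most $m^{-1/2+o(1)}$.

The pairs with $|k|>\tau$ form a negligible proportion of all pairs. For them,

$$\mathbb E|DD'|\le\mathbb E\widetilde W\widetilde W'+O(m^2),$$

so only the first term needs attention. If $\tau<|k|\le u_0$, then (7) bounds it by $e^{\Lambda|k|+1}\le e\,q^{5d|k|}$. The total contribution is negligible by Lemma 1.

Finally, if $|k|>u_0$, then $\delta(x,x')\le R$ by Lemma 2. Such pairs form a proportion $q^{-d}e^{o(d)}$, and $\mathbb E\widetilde W\widetilde W'\le eB$. Their contribution is at most $q^{-\eta d}e^{o(d)}$, which is negligible. This proves (6). ∎

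For the other half we seek a function in $H_r$ that attains its maximum at every $s_t$. The natural candidate $\sum_tk(\cdot,s_t)$ has variance about $N/m$ at a typical cell, which explains the value of $N^*$. But its peaks have unequal heights, and the fluctuations can displace some of them to neighboring cells.

We therefore insert the cells one at a time and repair each peak as it is created. A constraint that comes near violation is frozen from then on, as in the random walk of Lovett and Meka [15]. Directions in which the repairs would have large variance are also excluded. Related control of the covariance of a walk is used in discrepancy theory [1].

*Proof of Theorem 1(a).* The conclusion persists when cells are removed. So we may assume $\varepsilon\le1/2$ and $N=\lfloor(1-\varepsilon)N^*\rfloor$. Let $H=H_r$.

For a cell $s$ and a set $A$ of coordinates, let $E_{s,A}$ be the span of the edges at $s$ with directions in $A$. Let $\mathcal V(s)$ consist of the following vectors, all of norm at most one:

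* $\Phi(x)$, for each $x$ within Hamming distance $R$ of $s$;
* $\rho_{s,x}/(5jr/d)$, for each $x$ at Hamming distance $j$ from $s$, where $1\le j\le R$;
* a $\frac12$-net, of size at most $5^{q|A|}$, of the unit sphere of $E_{s,A}$, for each $A$ with $|A|\le d/r+1$.

Since $N\max_s|\mathcal V(s)|=e^{o(d)}$, we can choose $\omega=\omega(d)\to0$ with

$$\omega\ge d^{-1/4},\qquad N\max_s|\mathcal V(s)|\le2^{\omega^2d/8}.$$

By Lemma 3, each vector of $\mathcal V(s)$ is a combination of vectors $\Phi(x)$, with $x$ within distance $R$ of $s$, whose coefficients have absolute sum $O(d)$. The same holds for any unit vector in the span of the edges at $s$, using only cells within distance one.

*Step 1. The construction.* Put $F_0=0$. Suppose that $F_0,\dots,F_{t-1}$ have been determined by $s_1,\dots,s_{t-1}$, and write $F=F_{t-1}$.

For every cell $s$, let $A(s)$ be the set of directions of those edges $\psi$ at $s$ for which $|\langle F,\psi\rangle|>\kappa/8$. Call $s$ *regular* if $|A(s)|\le d/r$ and the projection of $F$ onto $E_{s,A(s)}$ has norm at most $\omega$. Let $\Delta(s)$ be the negative of this projection if $s$ is regular, and zero otherwise. Let $T$ be the average of $\Delta(s)\Delta(s)^T$ over all cells.

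An edge $\psi$ at $s_u$, where $u<t$, is *frozen* if $|\langle F_{u'}-F_u,\psi\rangle|>\kappa/8$ for some $u'$ with $u\le u'<t$. Let $L_t$ be the span of

* the vectors $\Phi(s_u)$ with $u<t$,
* the frozen edges, and
* the eigenvectors of $T$ with eigenvalue greater than $\omega^2/h$.

Let $Q$ be the orthogonal projection onto $L_t^\perp$. Then $\|QTQ\|\le\omega^2/h$.

Call $s$ *admissible* if it is regular, $|F(s)|\le\omega$, and

$$|v-Qv|\le2|v|/\sqrt d\tag{8}$$

for $v=\Phi(s)$ and for every edge $v$ at $s$.

For a vector $\mu\in L_t^\perp$, put $a(s)=-\mu$ if $s$ is not admissible. If $s$ is admissible, put

$$a(s)=Q\Delta(s)+c(s)Q\Phi(s)-\mu,\qquad c(s)=\frac{1-\langle F+Q\Delta(s)-\mu,\Phi(s)\rangle}{|Q\Phi(s)|^2}.$$

Thus $\langle F+a(s),\Phi(s)\rangle=1$ for admissible $s$.

We choose $\mu$ so that $a(s)$ has average zero. This condition is an equation $\mu=\mu_0+M\mu$ in $L_t^\perp$. Here $M$ is the average of $Q\Phi(s)\Phi(s)^TQ/|Q\Phi(s)|^2$, with inadmissible cells contributing zero, so $\|M\|\le2/h$. The Cauchy–Schwarz inequality gives $|\mu_0|\le(\omega+2)h^{-1/2}$. Hence there is a unique solution, and $|\mu|\le4h^{-1/2}$. It follows that for admissible $s$,

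$$c(s)=1+O(\omega),\qquad|a(s)-\Phi(s)|=O(\omega).\tag{9}$$

Finally put $a_t=a(s_t)$ and $F_t=F_{t-1}+a_t$. The sequence $(F_t)$ is a martingale, and $a_t\perp L_t$.

*Step 2. Deviations in a given direction.* Let $v$ be determined by $s_1,\dots,s_{t_0}$, with $|v|\le1$. For $t>t_0$ put $\xi_t=\langle v,a_t\rangle$ and $\tilde\xi_t=\xi_t1_{\{|\xi_t|\le u_0\}}$. We claim that for $0<\lambda\le1$,

$$\mathbb P\Bigl(\max_{t\le N}\Bigl|\sum_{t_0<u\le t}\tilde\xi_u\Bigr|\ge\lambda\Bigr)\le3\,q^{-(1+\varepsilon)\lambda^2d}.\tag{10}$$

Condition on $s_1,\dots,s_{t-1}$. Then $\mathbb E\xi_t=0$ and $|\xi_t|\le2$. By (9) and the bound on $QTQ$,

$$\mathbb E\xi_t^2\le\mathbb E(\xi_t+\langle v,\mu\rangle)^2\le(1+O(\omega))/h .$$

Expanding $\Delta(s_t)$ in edges gives

$$|\xi_t|\le\tfrac12d^2\max_x|\langle Qv,\Phi(x)\rangle|+4h^{-1/2},$$

where $x$ ranges over the cells within distance one of $s_t$. There are at most $qd$ of them, and each is a fixed translate of $s_t$. Since $r/\log d\to\infty$, we have $d^{-4/r}\ge1/2$. So Lemma 1(i) yields

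$$\mathbb P(|\xi_t|\ge u)\le qd\exp(-\tfrac12c_0du^{2/r})\qquad(u\ge d^2\tau).\tag{11}$$

Let $|\theta|\le5d\log q$. On the event $|\xi_t|\le d^2\tau$ we have $\theta\xi_t=o(1)$, and we expand the exponential to second order. The complementary event makes a negligible contribution, by (11) and Lemma 1(ii). Hence

$$\mathbb Ee^{\theta\tilde\xi_t}\le\exp\{(1+o(1))\theta^2/(2h)+\text{negligible}\}.$$

Apply the maximal inequality for nonnegative supermartingales with $\theta=\pm\lambda h/N$. This choice is allowed because $\varepsilon\le1/2$. We obtain the bound $3\exp\{-(1-o(1))\lambda^2h/(2N)\}$. Since $h/(2N)\sim d\log q/(1-\varepsilon)$ and $1/(1-\varepsilon)>1+\varepsilon$, this proves (10).

By (9) and the bound on $\mu$, the truncation changes $\xi_t$ only if $|\langle v,\Phi(s_t)\rangle|>u_0/2$. By Lemma 2, therefore, $\tilde\xi_t=\xi_t$ in each of the following cases:

(α) $v=\Phi(x)$ and $\delta(x,s_t)>R$;

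(β) $v$ belongs to $\mathcal V(s)$ or is a normalized edge at $s$, and $\delta(s,s_t)\ge d/4$.

In case (β) the inner product is $O(d\sqrt r\,e^{-r/10})=o(1)$.

*Step 3. Every $s_t$ is admissible.* We list events whose intersection has probability tending to one.

First, except with probability $N^2e^{-cd}$,

$$\delta(s_u,s_t)\ge d/4\qquad(u\ne t).\tag{12}$$

Second, for all $t$ and all $v\in\mathcal V(s_t)$,

$$|\langle F_{t-1},v\rangle|\le\omega/2,\qquad|\langle F_N-F_t,v\rangle|\le\omega/2 .\tag{13}$$

For the first inequality, condition on $s_t$, which is independent of $F_0,\dots,F_{t-1}$, and use (10) with $t_0=0$. For the second, use (10) with $t_0=t$. By (12) and (β) there is no truncation. The union bound costs at most $6\cdot2^{-\omega^2d/8}=o(1)$.

Third, let $L_t'$ be the orthogonal complement in $L_t$ of the vectors $\Phi(s_u)$, $u<t$. We claim that, with probability tending to one,

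$$\dim L_t'\le2^{-r/256}h\qquad\text{for all }t.\tag{14}$$

For a normalized edge, the level $\kappa/8$ corresponds to $\lambda^2=\kappa/128$, and the bound in (10) is then at most $3\cdot2^{-r/128}$. So the expected number of edges ever frozen, counted on the event (12), is at most $3qdN2^{-r/128}$.

Let $\phi$ be the proportion of cells $s$ for which $A(s)$ is nonempty at some step. Applying (10) and (β) to each fixed cell gives

$$\mathbb E\phi\le3qd\,2^{-r/128}+Ne^{-cd}.$$

At every step $\operatorname{tr}T\le\omega^2\phi$, so at most $\phi h$ eigenvalues of $T$ exceed $\omega^2/h$. Markov's inequality, applied to $\phi$ and to the number of frozen edges, now proves (14), because $d\,2^{-r/256}\to0$.

Fourth, $L_t'$ is determined by $s_1,\dots,s_{t-1}$. Apply Lemma 4 conditionally, at each step where the bound in (14) holds, to all cells within distance one of $s_t$. Except with negligible probability, the projections onto $L_t'$ of $\Phi(s_t)$ and of the edges at $s_t$ have norm at most $2d^{-2}$. Lemma 5 handles the rest of $L_t$, since $4N/h+2d\tau^2\le3/d$. Together these give (8) for $s=s_t$ and every $t$.

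On these events $s_t$ is also regular. By (13) and the choice of the nets, the projection of $F_{t-1}$ onto $E_{s_t,A}$ has norm at most $\omega$ whenever $|A|\le d/r+1$. Suppose that $|A(s_t)|>d/r$. Choose $\lfloor d/r\rfloor+1$ of these directions and one offending edge in each. Add the edges with signs so that their sum $w$ satisfies $\langle F_{t-1},w\rangle\ge1/8$. By Lemma 3, $|w|=O(1)$, which contradicts $\langle F_{t-1},w\rangle\le\omega|w|$.

Finally, (13) gives $|F_{t-1}(s_t)|\le\omega$. Thus every $s_t$ is admissible, and $F_t(s_t)=1$. All later increments are orthogonal to $\Phi(s_t)$, so

$$F_N(s_t)=1\qquad(t\le N).\tag{15}$$

*Step 4. The edges.* Let $\psi$ be an edge at $s=s_t$. Writing $\Delta=\Delta(s)$ and $c=c(s)$, we have

$$\langle F_t,\psi\rangle=\langle F_{t-1}+\Delta,\psi\rangle+c\kappa-\langle\Delta+c\Phi(s),\psi-Q\psi\rangle-\langle\mu,\psi\rangle .$$

The first term is zero if the direction of $\psi$ is in $A(s)$. Otherwise $|\langle F_{t-1},\psi\rangle|\le\kappa/8$, and Lemma 3(i) gives

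$$|\langle\Delta,\psi\rangle|\le\kappa^2\sqrt{q|A(s)|}\,\kappa^{-1/2}\omega=O(\omega\kappa).$$

By (8), the third term is $O(\sqrt{\kappa/d})=O(\kappa/\sqrt r)$. The last term is $o(\kappa)$. Hence $\langle F_t,\psi\rangle\ge(7/8-o(1))\kappa$.

By (11), except with negligible probability, $|\langle a_u,\psi\rangle|\le d^2\tau|\psi|=o(\kappa)$ for all $u>t$ and all edges $\psi$ at $s_t$, simultaneously for all $t$. Once $\psi$ is frozen, its inner product with the martingale stays constant. Its total change after time $t$ is therefore at most $\kappa/8+o(\kappa)$. So

$$\langle F_N,\psi\rangle\ge\kappa/2\qquad\text{for every edge at every }s_t.\tag{16}$$

*Step 5. The remaining cells.* By (9) and (13),

$$\langle F_N,v\rangle=\langle\Phi(s_t),v\rangle+O(\omega)\qquad(v\in\mathcal V(s_t)).\tag{17}$$

Let $x$ be at Hamming distance $j$ from $s=s_t$, where $1\le j\le R$. If $j\le d/(12r)$, then (15), (16), (17) and Lemma 3(ii) give

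$$1-F_N(x)=\sum_{i\le j}\langle F_N,\psi_i\rangle-\langle F_N,\rho_{s,x}\rangle\ge\frac{jr}d\Bigl(\frac12-\frac14-O(\omega)\Bigr)>0 .$$

Also $F_N(x)\ge5/6-O(\omega)$. If instead $j>d/(12r)$, then (17) and Lemma 2 give $|F_N(x)|\le35/36+O(\omega)$. In both cases $|F_N(x)|<1$. For $q=2$ the same holds at $\bar x$, since $F_N(\bar x)=(-1)^rF_N(x)$.

Now let $\delta(x,s_t)>R$ for all $t$. By (α), $F_N(x)$ equals the truncated sum for $v=\Phi(x)$. Apply (10) with $\lambda=1$ and take a union bound over all $q^d$ cells. Except with probability $3q^{-\varepsilon d}$, we have $|F_N(x)|<1$ for all such $x$.

Thus, with probability tending to one, the function $f=1-F_N$ belongs to $U$, is nonnegative, and vanishes on $S$. It vanishes nowhere else, except possibly at the cells $\bar s_t$ when $q=2$.

Let $Y\ge0$ vanish outside $S$, and let $Y'\ge0$ have the same marginals. Then $\sum fY'=\sum fY=0$. So $w=Y'-Y$ is supported on the zeros of $f$, and $w\perp U$. For $q\ge3$, the linear independence in Lemma 5 gives $w=0$.

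For $q=2$, the cells $s_t$ and $\bar s_t$ are all distinct by (12). Lemma 5 also applies with $r-1$ in place of $r$, because $N/\dim H_{r-1}=O(1/r)$. Orthogonality of $w$ to $H_r$ and to $H_{r-1}$ then gives $w(s_t)+w(\bar s_t)=0$ and $w(s_t)-w(\bar s_t)=0$ for every $t$. Again $w=0$, and the theorem is proved. ∎

REMARK 2. Theorem 1(b) fails if the assumption $r\to\infty$ is simply omitted. For $q=r=2$ we have $N^*\sim d/(4\log2)$, which is about $0.36d$. Yet any $d$ cells of $\{0,1\}^d$ are zeros of the square of a nonzero affine function. So no positive matrix has the marginals of a nonnegative matrix supported on them.

REMARK 3. Iterative proportional scaling from a positive matrix converges to a nonnegative matrix with the prescribed marginals whenever one exists [6, Theorem 3.2]. Under the hypotheses of Theorem 1(a), with probability tending to one, its limit is therefore $Y$ itself for every positive starting matrix. Above the threshold the limit is positive, and $Y$ has a large number of competitors with the same marginals.

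REMARK 4. We have not proved part (a) when $r=O(\log d)$. In that range the estimate (14) is no longer available. Nor have we determined the threshold when $r$ is a fixed positive fraction of $d$. There $\log(n/m)$ and $\log n$ differ to first order, and the Gaussian formula suggests the value $m/(2\log(n/m))$ as long as $m/n\to0$.
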